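# Solvency of possibilistic inferential models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker using a possibilistic inferential model (IM) prices an uncertain loss by its Choquet integral. One argument for this cautious price is that it protects against systematically losing money. We ask whether an adversary who sees only the data can pay that price and still profit, in expectation, at every parameter value. If no adversary can, we call the IM solvent. For the likelihood-based IM in continuous models, solvency turns out to be exceptional. It fails whenever some bounded continuous function of the maximum likelihood estimator is biased in the same direction everywhere. In smooth one-parameter exponential families, it holds for infinitely many sample sizes only for the normal mean. In location models we give necessary and sufficient conditions, which require dimension at most two. Imprecision does help when the loss is squared error: for a Gaussian mean, we find the exact exponential rate at which the adversary's actions must grow to beat the IM.

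## 1 Introduction

Inferential models (IMs) quantify uncertainty about a parameter through a data-dependent possibility measure with a frequentist calibration. Martin, Prim and Williams (2026) build a decision theory on this output, in which an action is assessed by the Choquet integral of its loss. They read this assessment as the payment for which the IM user, or *IMer*, will agree to take the action. Their Section 3.4 compares the resulting net payoff with a Bayesian's. In a binomial experiment, at a given parameter value, the Bayesian's expected net payoff is negative and the IMer's is positive. Their Theorem 1 supports this comparison with a tail bound, but does not determine the sign of the expected payoff.

Losing at one parameter value is unavoidable. For an exactly calibrated IM, the loss $1(\theta=\theta_0)$ gives expected net payoff $-1/2$ at $\theta_0$. An adversary can exploit this only by guessing the truth. It is a more serious matter to lose at *every* parameter value, since the adversary then needs no information beyond the data. A Bayesian with a proper prior is immune to this. Is the IMer? If so, we call the IM *solvent*.

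Our first result, Theorem 1, says that the likelihood-based IM inherits the systematic errors of plug-in estimation. If a bounded continuous function of the maximum likelihood estimator is biased upward at every parameter value, then the IM is insolvent, even if the IMer is paid strictly more than she asks. This holds at every sample size and in every dimension. It covers exponential families whose sufficient statistic lies in a half-space, and invariant models whose group has more than quadratic volume growth.

We then prove two classifications. Theorem 2 shows that, among smooth one-parameter exponential families, only the normal mean gives a solvent IM for infinitely many sample sizes. Theorem 3 settles location models. There, solvency requires dimension at most two, confidence sets centered at the maximum likelihood estimator, and second-moment matrices that are all proportional. For instance, the IM for a Gaussian regression with two coefficients is solvent for every fixed design, but typically insolvent for a random design.

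These results let the adversary choose the loss function. Theorem 4 shows that the IM has a real advantage when the loss is fixed at squared error and the adversary chooses only the action. For a Gaussian mean, the flat-prior Bayesian is beaten everywhere by arbitrarily small perturbations of the usual estimator. Beating the IMer requires exponentially growing perturbations, and we find the exact exponent.

Section 2 gives the setup and discusses earlier work. Section 3 develops the general criterion and treats exponential families. Section 4 concerns invariant models, and Section 5 lists what remains open. The proof of Theorem 2 is in the Appendix.

## 2 Background

### 2.1 Setup and notation

The data $X$ have distribution $\mathsf P_\theta$, with density $p_\theta(x)$ continuous in $\theta$. The parameter space $\mathbb T$ is a connected open subset of $\mathbb R^D$ or a connected Lie group. Write $\hat\theta_x$ for the maximum likelihood estimator and $R(x,\theta)=p_\theta(x)/p_{\hat\theta_x}(x)$ for the relative likelihood. Let $U=u_X$ be an ancillary statistic, possibly constant.

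### 2.2 Possibilistic inferential models

The likelihood-based IM has contour
$$\pi_x(\theta)=\mathsf P_\theta\{R(X,\theta)\le R(x,\theta)\mid U=u_x\}$$
and confidence sets $C_\alpha(x)=\{\theta:\pi_x(\theta)>\alpha\}$. Constant $U$ gives the basic construction of Martin et al. (2026). Taking $U$ to be the maximal invariant gives the version they use in invariant models. The IM's assessment of a non-negative loss $\ell$ is
$$\Pi_x\ell=\int_0^1\sup_{\theta\in C_s(x)}\ell(\theta)\,ds. \tag{1}$$
This is the largest expected loss over the *credal set*, the set of probability distributions that give each $C_\alpha(x)$ mass at least $1-\alpha$.

**Model Assumptions.**

- **A1.** $\pi_x(\theta)=\varpi_{u_x}(\hat\theta_x,\theta)$ for a measurable function $\varpi$. Each $\varpi_u$ is continuous on $\mathbb T^2$, and $\varpi_u(t,\theta)=1$ if and only if $t=\theta$.
- **A2.** Under $\mathsf P_\theta$, given $U$, the variable $\pi_X(\theta)$ is uniform on $(0,1)$.
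- **A3.** For each $u$, each $\alpha>0$ and each compact $F\subseteq\mathbb T$, the set $\{\theta:\varpi_u(t,\theta)\ge\alpha\text{ for some }t\in F\}$ is compact.

These hold in two standard settings. The first is an invariant model with $\mathbb T$ equal to the group, whose likelihood vanishes at infinity, has a unique maximizer, and takes each positive value on a null set.

The second is a regular exponential family, meaning one whose full natural parameter space is open, in which the sufficient statistic has a positive Lebesgue density on the mean space. Here A1 and A2 are automatic. Since likelihood regions are compact (Barndorff-Nielsen 1978), A3 holds if the laws of $-\log R(X,\theta)$ under $\mathsf P_\theta$ form a tight family. This is so when $R$ is a pivot, and always when $D=1$; see (6) below.

### 2.3 Betting against confidence statements

Testing a confidence statement by betting against it goes back to Buehler (1959), and was developed by Pierce (1973) and Robinson (1979a,b). Insolvency is an analogue, for a whole IM, of the existence of what Robinson calls a semirelevant betting procedure. Profitable bets are known in particular location and scale problems. The best-known example is Student's interval (Buehler and Feddersen 1963).

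Profits bounded away from zero are a different matter. They are tied to finitely additive priors (Heath and Sudderth 1978), and Hooper (1984) rules them out for conditionally calibrated invariant regions under amenable groups. Müller and Norets (2016) relate bet-proof confidence sets to supersets of credible sets, and Pawitan, Lee and Lee (2021) discuss relevant subsets for confidence distributions. In the IM literature, Raner (2026) uses sampling expectations of Choquet integrals to measure efficiency. To our knowledge, neither the criterion in Theorem 1 nor the classifications in Theorems 2 and 3 appear in this work.

Several of our tools are classical. Obtaining a prior by separation is standard in the betting literature. The sufficiency part of Theorem 3 uses the method of Blyth (1951). The role of recurrence parallels its role in admissibility (Brown 1971; Eaton 1992), although our Markov chain is the iterated parametric bootstrap and involves no posterior.

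## 3 IMs and solvency

### 3.1 Net payoffs

After seeing $x$, an adversary proposes an action $a(x)$ and pays the IMer her price for taking it. As in Martin et al. (2026), her net payoff is
$$W(x,\theta)=\Pi_x\ell_{a(x)}-\ell_{a(x)}(\theta).$$
Call $x\mapsto\ell_{a(x)}$ a *book* if each $\ell_{a(x)}$ is bounded and non-negative, and $W$ is measurable and bounded below. Thus there is a fixed limit on what the IMer can lose in one transaction. The IM is *insolvent* if some book has
$$\mathsf E_\theta W(X,\theta)<0\quad\text{for all }\theta\in\mathbb T,$$
and *solvent* otherwise.

Suppose the credal sets contain the posteriors of one proper prior. Then the prior average of $\mathsf E_\theta W$ is non-negative, so the IM is solvent. On the other hand, a book that beats the IMer also beats anyone who prices losses by a member of her credal set.

Our books are built from one kind of transaction. For $\alpha\in[0,1)$ and $c\ge0$, a *stake $c$ at level $\alpha$* is the loss $c\,1\{\theta\notin C_\alpha(x)\}/(1-\alpha)$. By (1), its price is at most $c\alpha/(1-\alpha)$. Its net payoff is therefore at most
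$$c\left[\frac{1\{\theta\in C_\alpha(x)\}}{1-\alpha}-1\right]. \tag{2}$$
Because (1) is subadditive, these bounds can be added over several stakes.

The net payoff is also at least minus the total stake. To see this, note that the contour is continuous on a connected space. So the price equals $c\alpha/(1-\alpha)$ unless the loss is identically zero, and prices of stakes add because all these losses decrease with $\pi_x$.

### 3.2 An example

**Example 1.** Let $X_1,\dots,X_n$, $n\ge2$, be a gamma sample with unknown shape $\theta_1$ and scale $\theta_2$, as in Section 4.1 of Martin et al. (2026). Put $T=\sum_iX_i$, fix $\alpha\in(0,1)$, and consider the $[0,1]$-valued loss
$$\ell_{a(x)}(\theta)=e^{-T(x)}\,1\{\theta\notin C_\alpha(x)\}.$$
Multiplying $p_\theta$ by $e^{-T}$ gives a multiple of $p_{\theta'}$, where $\theta'=(\theta_1,\theta_2/(1+\theta_2))$. Hence
$$\mathsf E_\theta W\le(1+\theta_2)^{-n\theta_1}\big[\mathsf P_{\theta'}\{\theta\in C_\alpha(X)\}-(1-\alpha)\big].$$

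The vector $Y=X/T$ is independent of $T$, and $R(X,\theta)=c(Y,\theta)\,T^{n\theta_1}e^{-T/\theta_2}$. As a function of $\log T$, this is proportional to the density of $\log T$ under $\mathsf P_\theta$, which is strictly unimodal. So, given $Y$, the event $\theta\in C_\alpha(X)$ says that $\log T$ lies in a superlevel set of its own density.

Replacing $\theta$ by $\theta'$ shifts $\log T$ and leaves the law of $Y$ unchanged. It therefore strictly lowers the probability of this event from $1-\alpha$. The IMer loses at every $\theta$.

### 3.3 Solvency: finite-sample results

Example 1 uses special features of the gamma model, but the phenomenon is general. For $\alpha\in[0,1)$ and a set $B$ with $\mathsf P(U\in B)>0$, define
$$K_{\alpha,B}\,g(\theta)=\mathsf E_\theta\{g(\hat\theta_X)\mid\theta\in C_\alpha(X),\ U\in B\}.$$
We omit $B$ when it is the whole range of $U$. In particular, $K_0g(\theta)=\mathsf E_\theta\, g(\hat\theta_X)$ is the transition operator of the parametric bootstrap, and $K_0g-g$ is the bias of the plug-in estimator of $g(\theta)$. For bounded $g$, the function $K_{\alpha,B}\,g$ is continuous, by A1, A2 and Scheffé's lemma.

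The idea of the next proof is that a confidence set with $\alpha$ near 1 is very small. On the rare occasions that it covers $\theta$, the observable $g(\hat\theta_X)$ is nearly $g(\theta)$. By (2), a stake $g(\hat\theta_X)$ at such a level has expected net payoff close to $g(\theta)-K_0g(\theta)$.

**Theorem 1.** *Assume A1–A3. Suppose there are bounded continuous functions $g_1,\dots,g_m$, levels $\alpha_i\in[0,1)$ and sets $B_i$ such that*
$$\eta:=\sum_{i=1}^m(K_{\alpha_i,B_i}\,g_i-g_i)>0\quad\text{everywhere on }\mathbb T. \tag{3}$$
*Then the IM is insolvent. Moreover, there are a book and a premium $\varepsilon(x)>0$ such that $\mathsf E_\theta\{W(X,\theta)+\varepsilon(X)\}<0$ for all $\theta$.*

*Proof.* Adding constants to the $g_i$ does not change $\eta$, so assume $g_i\ge0$. Let $\chi_1,\chi_2,\dots$ be a locally finite continuous partition of unity with compact supports. Put $\varphi_{ik}=\chi_kg_i$ and $\eta_k=2^{-k}\eta/(2m)$. The set
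$$E_{ik}=\{(t,\theta):\varphi_{ik}(t)\ge\varphi_{ik}(\theta)+\eta_k(\theta)\}$$
is closed, misses the diagonal, and lies in $\operatorname{supp}\chi_k\times\mathbb T$.

Let $\beta_{ik}(u)$ be the supremum of $\varpi_u$ over $E_{ik}$, or 0 if that set is empty. It is measurable, being a supremum over a countable dense subset. By A3, the set $E_{ik}\cap\{\varpi_u\ge1/2\}$ is compact, so A1 gives $\beta_{ik}(u)<1$. By construction,
$$\pi_x(\theta)>\beta_{ik}(u_x)\implies\varphi_{ik}(\hat\theta_x)<\varphi_{ik}(\theta)+\eta_k(\theta). \tag{4}$$

Let $c_i(x)=1(u_x\in B_i)/\mathsf P(U\in B_i)$. For each $i$, place

- a stake $c_i(x)\{\sup g_i-g_i(\hat\theta_x)\}$ at level $\alpha_i$, and
- for each $k$, a stake $c_i(x)\varphi_{ik}(\hat\theta_x)$ at level $\beta_{ik}(u_x)$.

For each $x$, finitely many stakes are non-zero. Their total is $\sum_ic_i(x)\sup g_i$, which is bounded. So this is a book.

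By (2) and A2, the first stake contributes at most $K_{0,B_i}g_i-K_{\alpha_i,B_i}g_i$ to the expected net payoff. By (2), (4) and A2, the others together contribute at most
$$\sum_k(\varphi_{ik}+\eta_k)-K_{0,B_i}g_i\le g_i+\frac{\eta}{2m}-K_{0,B_i}g_i.$$
Summing over $i$ gives $\mathsf E_\theta W\le-\eta(\theta)/2$.

For the last claim, add the function $\eta/2$, at level 0, to the list in (3). The new sum is $(\eta+K_0\eta)/2$. The resulting book has $\mathsf E_\theta W<-K_0\eta(\theta)/4$, so we may take $\varepsilon(x)=\eta(\hat\theta_x)/4$. ∎

With the premium, each transaction has strictly positive expected payoff under every member of the credal set. So the conclusion does not depend on the IMer accepting borderline offers.

**Corollary 1.** *Assume A1–A3. Suppose a continuous function $\psi$, bounded below, has a non-degenerate plug-in estimator with $\mathsf E_\theta\psi(\hat\theta_X)\le\psi(\theta)$ for every $\theta$. Then the IM is insolvent. In particular, this holds for every exponential family satisfying A1–A3 whose mean space is not all of $\mathbb R^D$.*

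*Proof.* By Jensen's inequality, $g=e^{-\psi}$ satisfies $K_0g>g$. In an exponential family, the maximum likelihood estimator of the mean is unbiased. A convex mean space other than $\mathbb R^D$ lies in a half-space, so $\psi$ can be taken linear in the mean. ∎

### 3.4 Solvency: large-sample results

Corollary 1 leaves the families whose mean is unrestricted. In one dimension these can be classified too.

Let $X_1,\dots,X_n$ be independent with Lebesgue density $e^{\theta x-\kappa(\theta)}p(x)$. Assume the family is regular, and that $p$ is positive on an open interval $M$ and zero elsewhere. Then $M$ is the mean space. Call the family *smooth* if, on each compact set of parameters, the characteristic functions are bounded by $C|t|^{-\delta}$ for some $C,\delta>0$. This holds, for example, if each density has bounded variation.

**Theorem 2.** *For such a family, with $U$ constant:*

*(a) if the family is normal with known variance, the IM is solvent for every $n$;*

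*(b) if $M\ne\mathbb R$, the IM is insolvent for every $n$;*

*(c) if $M=\mathbb R$ and the family is smooth and not normal, the IM is insolvent for all sufficiently large $n$.*

*Proof.* See Appendix A. ∎

Related characterizations give longer lists. Fiducial and Bayesian inference agree for the normal and gamma families (Lindley 1958). The inverse Gaussian joins them when one asks for exact saddlepoint approximations (Daniels 1980), or for likelihood ratio tests that are uniformly most powerful unbiased (Bar-Lev, Bshouty and Letac 2002). Solvency retains only the normal.

## 4 Invariant problems

### 4.1 General groups

Suppose now that $\mathbb T$ is a group under which the model is invariant. Identify the data with $(\hat\theta_X,U)$, where $U$ is the maximal invariant. Then $\hat\theta_X=\theta\circ Z$, where $Z$ has a density and the law of $(Z,U)$ is free of $\theta$.

This is the most favorable setting for the IM, since its credal set contains the right Haar posterior (Martin et al. 2026, Theorem 3). For a compact group that prior is proper, so the IM is solvent. This covers their von Mises example. Few other groups are possible.

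**Corollary 2.** *Assume A1–A3. If the IM is solvent, then the random walk with steps distributed as $Z$ is recurrent. Consequently, $\mathbb T$ has polynomial volume growth of degree at most two.*

*Proof.* Suppose the walk is transient, so that its expected occupation measure $\Gamma$ is finite on compact sets. For non-zero $\chi_k$ as in the proof of Theorem 1, with support $F_k$, put $h_k(\theta)=\int\chi_k(\theta\circ z)\,\Gamma(dz)$. This function is continuous and satisfies $h_k-K_0h_k=\chi_k$. Stopping the walk at its first visit to $F_k$ shows that $h_k\le\Gamma(F_k^{-1}F_k)$. So Theorem 1 applies to $g=-\sum_k2^{-k}h_k/\sup h_k$.

For the second claim, Baldi (1981) proved that a connected Lie group carries a recurrent random walk, not confined to a proper closed subgroup, if and only if it has polynomial growth of degree at most two. A step distribution with a density is not so confined. ∎

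The location–scale group has exponential growth. Hence every location–scale model satisfying A1–A3 has an insolvent IM. This includes the Weibull model in Example 5 of Martin et al. (2026).

### 4.2 Location models

Recurrence is not sufficient. For $\mathbb T=\mathbb R^D$ we can say exactly what else is needed. Write $Z=\hat\theta_X-\theta$ and $S=\pi_X(\theta)=\varpi_U(Z,0)$. By A3, $Z$ is bounded given $(S,U)$, so the following conditions make sense.

- **L1.** $\mathsf E(Z\mid S,U)=0$.
- **L2.** $\mathsf E(ZZ^\top\mid S,U)=\tau(S,U)\,\Sigma$, for a scalar function $\tau$ and one fixed positive definite matrix $\Sigma$.

Geometrically, L1 says that the confidence sets have their centroids at $\hat\theta_x$. Condition L2 says that their second-moment matrices are proportional, across both levels and data sets. When $D=1$, L2 is automatic. For a unimodal likelihood, L1 then means symmetry about the maximizer.

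**Theorem 3.** *Consider a location model satisfying A1–A3. If the IM is solvent, then $D\le2$ and L1 and L2 hold. The converse is true whenever $\mathsf E\{\|Z\|^{D+1}/(1-S)\}<\infty$.*

*Proof.* Throughout, $w=w(y)=1+\|y\|^2$.

*Necessity.* Call $(\alpha,B)$ a *bounded pair* if $Z$ is bounded on the event $\{S>\alpha,\,U\in B\}$. By A3, countably many such events cover the sample space up to a null set. For a bounded pair, let $b$ and $A$ be the conditional mean and second-moment matrix of $Z$ on this event, and write $K=K_{\alpha,B}$. The matrix $A$ is positive definite.

For smooth $G$ and large $L$, put $g=G(\cdot/L)$. Taylor's theorem gives, uniformly in $y$,
$$(Kg-g)(Ly)=L^{-1}b^\top\nabla G(y)+O\Big(L^{-2}\sup_{\|v\|\le1}\|\nabla^2G(y+v)\|\Big).$$
If $b\ne0$, take $G(y)=\arctan(b^\top y)$. The main term is $L^{-1}\|b\|^2/\{1+(b^\top y)^2\}$, and the remainder is $O(L^{-1})$ times the main term. So (3) holds for large $L$. Solvency therefore forces $b=0$ for every bounded pair. In that case,
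$$(Kg-g)(Ly)=\tfrac12L^{-2}\operatorname{tr}\{A\nabla^2G(y)\}+O\Big(L^{-3}\sup_{\|v\|\le1}\|\nabla^3G(y+v)\|\Big). \tag{5}$$

If $D\ge3$, choose coordinates with $A=I$ and take $G=-w^{-1/4}$. Then
$$\Delta G=\tfrac12w^{-5/4}\big(D-\tfrac52\|y\|^2/w\big)\ge\tfrac14w^{-5/4},\qquad\nabla^3G=O(w^{-7/4}).$$
Again (3) holds for large $L$. So solvency forces $D\le2$.

Now let $D=2$, and suppose two bounded pairs have operators $K^{(1)},K^{(2)}$ and non-proportional matrices $A_1,A_2$. Choose coordinates in which both matrices are diagonal. They then span the diagonal matrices, so there are constants with $\sum_jc_{ij}A_j=e_ie_i^\top$ for $i=1,2$. Define the bounded functions
$$H_i(y)=\frac{(1+y_i^2)(1+2y_i^2)}{w^2},\qquad G_i=H_i+w^{-1/2}.$$
Differentiation gives
$$\partial_i^2H_i=\frac{6+24y_i^2}{w^2}-\frac{4+60y_i^2+72y_i^4}{w^3}+\frac{24(y_i^2+3y_i^4+2y_i^6)}{w^4}.$$
These two expressions sum to $4w^{-3}$. Also $\Delta w^{-1/2}=w^{-3/2}-3w^{-5/2}$. With $v=w^{-1/2}\in(0,1]$, it follows that
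$$\partial_1^2G_1+\partial_2^2G_2=w^{-3/2}(1-3v^2+4v^3)\ge\tfrac34w^{-3/2}.$$
Put $g_j=\sum_ic_{ij}G_i(\cdot/L)$. Since $\nabla^3G_i=O(w^{-3/2})$, equation (5) gives
$$\sum_j(K^{(j)}g_j-g_j)(Ly)\ge\big\{\tfrac38L^{-2}-O(L^{-3})\big\}w^{-3/2}.$$
This is positive everywhere for large $L$. So solvency forces all the matrices $A$ to be multiples of one $\Sigma$.

We have shown that $Z$ and $ZZ^\top-D^{-1}(Z^\top\Sigma^{-1}Z)\Sigma$ integrate to zero over the event of every bounded pair. Inside any one such event, the smaller ones form a $\pi$-system generating $\sigma(S,U)$. This proves L1 and L2.

*Sufficiency.* Choose coordinates with $\Sigma=I$. Take any book, scaled so that $W\ge-1$, and define
$$\psi_x(s)=\Pi_x\ell_{a(x)}-\sup\{\ell_{a(x)}(\theta):\pi_x(\theta)\ge s\},\qquad0<s<1.$$
This function is non-decreasing and at least $-1$. By (1) it integrates to zero, since replacing "$>s$" by "$\ge s$" affects only countably many $s$. Consequently,
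$$\int_0^1|\psi_x(s)|\,ds\le2,\qquad|\psi_x(s)|\le\frac1{1-s}.$$
Moreover, $W(x,\theta)\ge\psi_x(\pi_x(\theta))$ whenever $0<\pi_x(\theta)<1$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For $L\ge1$, put $q_L=\chi(L^{-1}\log w)$. Substitute $t=\theta+Z$, and use that $S$ is uniform given $U$, to get
$$\int q_L(\theta)\,\mathsf E_\theta W\,d\theta\ge\int\mathsf E\big[\psi_{(t,U)}(S)\{q_L(t-Z)-q_L(t)\}\big]\,dt.$$
The estimates below can be made for fixed $t$ and $U$ before integrating, so joint measurability of $\psi$ is not needed.

Expand $q_L(t-Z)$ to order $D$ with integral remainder. The linear term contributes zero by L1. The remainder contributes, in absolute value, at most a constant times
$$\mathsf E\Big\{\frac{\|Z\|^{D+1}}{1-S}\Big\}\int\|\nabla^{D+1}q_L\|.$$
This is $O(1/L)$, because $\|\nabla^{D+1}q_L\|\le CL^{-1}w^{-(D+1)/2}$.

When $D=2$ there is also a quadratic term. By L2 it equals $\frac14\Delta q_L(t)\,\mathsf E\{\psi_{(t,U)}(S)\|Z\|^2\}$. The expectation is bounded in $t$, by $\|Z\|^2\le1+\|Z\|^3$ and the two bounds on $\psi$. Furthermore,
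$$\Delta q_L=\frac{4\chi'}{Lw^2}+\frac{4\chi''\|y\|^2}{L^2w^2}$$
is supported where $\log w\le2L$, so $\int|\Delta q_L|=O(1/L)$.

Thus $\int q_L\,\mathsf E_\theta W\,d\theta\ge-C/L$. If $\mathsf E_\theta W$ were negative everywhere, the left side would be at most $\int_{\|\theta\|\le1}\mathsf E_\theta W\,d\theta<0$ for all $L$. Letting $L\to\infty$ gives a contradiction. ∎

### 4.3 Examples

**Example 2.** For $X\sim\mathsf N_D(\theta,I)$, conditions L1 and L2 hold by symmetry. The moment condition holds because $1-S$ is of order $\|Z\|^D$ near zero. So the IM is solvent if and only if $D\le2$.

**Example 3.** One observation from a logistic location model gives a solvent IM. A sample of size $n\ge3$ does not. Indeed, for data $(0,\dots,0,c)$ with $c\to\infty$, the normalized likelihood converges locally uniformly to a multiple of $e^{n\theta}(1+e^\theta)^{-2(n-1)}$, which is asymmetric. So L1 fails on an open set of configurations.

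**Example 4.** Let $Y\sim\mathsf N_n(U\theta,I)$, where $U$ is an observed $n\times2$ design matrix of full rank. Here L1 holds, and
$$\mathsf E(ZZ^\top\mid S,U)=-\log(S)\,(U^\top U)^{-1}.$$
The IM is solvent for each fixed design. For a random design it is insolvent, unless $U^\top U$ is almost surely a multiple of a fixed matrix. The IMer quotes the same prices in both situations, but in the second the adversary can offset losses under one design with gains under another. This resembles the ancillarity paradox of Brown (1990).

### 4.4 Comparison with Bayes assessments

The books above vary the loss function with the data. Suppose instead that $X\sim\mathsf N_D(\theta,I)$, the loss is $\ell_a(\theta)=\|a-\theta\|^2$, and the adversary chooses only the action $a(x)=x+t(x)$. We now drop the lower bound on $W$. Write $m_D=\mathsf E\|Z\|$ for $Z\sim\mathsf N_D(0,I)$.

As in Example 2 of Martin et al. (2026), formula (1) gives
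$$\Pi_x\ell_{a(x)}=\|t(x)\|^2+2m_D\|t(x)\|+D.$$
The flat-prior Bayes assessment omits the middle term. The next theorem measures the protection that this term provides.

**Theorem 4.** *In every dimension $D$:*

*(a) there are rules with $\sup\|t\|$ arbitrarily small against which the flat-prior Bayesian has negative expected net payoff at every $\theta$;*

*(b) if $\|t(x)\|\le Ce^{c\|x\|}$ with $0\le c<m_D$, then the IMer has $\mathsf E_\theta W\ge0$ for some $\theta$;*

*(c) there is a rule with $\|t(x)\|\le e^{m_D\|x\|}$ against which the IMer has $\mathsf E_\theta W<0$ for every $\theta$.*

*Proof.* Put $T(\theta)=\mathsf E_\theta t(X)$ and $N(\theta)=\mathsf E_\theta\|t(X)\|$. As in Stein (1981), $\mathsf E_\theta\{t(X)^\top(X-\theta)\}=\operatorname{div}T(\theta)$. The Bayesian's expected net payoff is therefore $-2\operatorname{div}T$, and the IMer's is $2(m_DN-\operatorname{div}T)$.

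For (a), take $t(x)=\delta x/(1+\|x\|^2)^{1/2}$ with $\delta>0$. This has positive divergence.

For (b), suppose $m_DN<\operatorname{div}T$ everywhere. Then $t$ is not almost everywhere zero, so $N>0$. Let $J(r)=\int_{\|\theta\|\le r}N$. The divergence theorem and $\|T\|\le N$ give $m_DJ(r)\le J'(r)$. Hence $J(r)\ge J(1)e^{m_D(r-1)}$ for $r\ge1$. But the growth condition gives $J(r)=O(r^De^{cr})$, a contradiction.

For (c), let $\sigma$ be the uniform distribution on the unit sphere, and put
$$t(x)=\int v\,e^{m_Dv^\top x}\,\sigma(dv),\qquad h(x)=\int e^{m_Dv^\top x}\,\sigma(dv).$$
Then $\|t\|<h\le e^{m_D\|x\|}$ and $\operatorname{div}t=m_Dh$. So $m_DN<\operatorname{div}T$ everywhere. ∎

## 5 Conclusion

Pricing by the Choquet integral does not, in general, keep the likelihood-based IM from losing money at every parameter value. Theorems 2 and 3 identify the exceptions in two basic classes of models. Theorem 4 gives a precise sense in which the IM is nevertheless safer than its Bayesian counterpart. All of these results concern the sign of the expected payoff. The loss may be small, and we do not claim that it is bounded away from zero.

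Frequentist validity itself is compatible with solvency. If $f$ is the marginal density under a proper prior, the contour $\min\{1,p_\theta(x)/f(x)\}$ is valid by Markov's inequality, and its credal set contains the posterior; compare Walley (2002) and Grünwald (2023). That contour is conservative, whereas our books exploit the exact calibration in A2.

Three questions remain open. The first is whether Theorem 2(c) holds for every $n$. The second is whether, for large $n$, the normal mean in dimension at most two is the only solvent case among smooth multiparameter exponential families. Under A1–A3, Corollary 1 reduces this to families with mean space $\mathbb R^D$. The third concerns discrete models, where A2 fails and the resulting conservatism may be enough to protect the IMer.

## A Further technical details

### A.1 Notation and background

Parametrize the family in Theorem 2 by its mean $\mu\in M$, and let $V(\mu)$ be its variance function. The maximum likelihood estimator is $\bar X$, and the relative likelihood is $e^{-nd(\bar X,\mu)}$, where
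$$d(x,\mu)=\int_\mu^x\frac{x-y}{V(y)}\,dy.$$
This function is strictly convex in $x$. So the acceptance set $\{\bar x:\pi_{\bar x}(\mu)>\alpha\}$ is an interval containing $\mu$, and A1 and A2 hold.

Chernoff's bound, applied to each tail, gives
$$\pi_{\bar x}(\mu)\le2e^{-nd(\bar x,\mu)}. \tag{6}$$
In a regular family, $d(x,\mu)\to\infty$ as $\mu$ leaves compact subsets of $M$, uniformly for $x$ in a compact subset. Hence A3 holds.

Suppose further that $M=\mathbb R$ and the family is smooth. For large $n$, Fourier inversion shows that $\bar X$ has a continuously differentiable density under one member of the family. The density is positive because $p$ is. By exponential tilting, its density under any $\mu$ is $a_n(x)e^{-nd(x,\mu)}$, with $a_n$ positive and continuously differentiable.

The value $a_n(\mu)$ is the density of $\bar X$ at its own mean. The saddlepoint expansion (Daniels 1954) gives, uniformly on compact sets,
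$$a_n=\Big(\frac n{2\pi V}\Big)^{1/2}\Big\{1+\frac{Q}{24n}+o(n^{-1})\Big\},\qquad Q=3\rho_4-5\rho_3^2=3V''-\frac{2V'^2}{V}. \tag{7}$$
Here $\rho_3=V'/V^{1/2}$ and $\rho_4=V''+V'^2/V$ are the standardized cumulants. Uniformity follows from smoothness, which makes the part of the inversion integral away from the origin exponentially small, uniformly on compact sets.

### A.2 Proof of Theorem 2

Part (b) is Corollary 1. Part (a) follows from Theorem 3: the residuals are independent of $\bar X$, so conditioning on them does not change the IM.

For (c), let $M=\mathbb R$ and suppose the IM is solvent for infinitely many $n$. We show that $V$ is constant. Let $\mathcal G$ be the set of infinitely differentiable functions $g$ whose derivative has compact support.

*Step 1: solvency produces a measure.* Fix a large $n$ at which the IM is solvent. Let $\mathcal L$ be the linear span of the functions $K_\alpha g-g$, for $g\in\mathcal G$ and $0<\alpha<1$. Such a function vanishes at $\mu$ unless the acceptance interval at $\mu$ meets the support of $g'$. By A3, every member of $\mathcal L$ therefore has compact support.

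Fix a non-zero continuous $g_0\ge0$ with compact support, and put $\omega=K_0g_0>0$. The functions
$$\frac{f+c(K_0g_0-g_0)}{\omega},\qquad f\in\mathcal L,\ c\in\mathbb R,$$
equal $c$ outside a compact set. They form a linear subspace of the continuous functions on the one-point compactification of $\mathbb R$.

By Theorem 1, this subspace misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, some probability measure $\lambda$ on the compactification annihilates it. Taking $f=0$ and $c=1$ shows that $\lambda$ is not concentrated at infinity. So $\nu(d\mu)=\lambda(d\mu)/\omega(\mu)$ is a non-zero, locally finite measure on $\mathbb R$, and
$$\int(K_\alpha g-g)\,d\nu=0\qquad\text{for all }g\in\mathcal G,\ 0<\alpha<1. \tag{8}$$

*Step 2: the measure is explicit.* Keep $n$ fixed and let $\alpha\to1$. For $\alpha\ge1/2$, the integrands in (8) are supported in a fixed compact set, on which the following expansions are uniform. Since
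$$d(x,\mu)=\frac{(x-\mu)^2}{2V}-\frac{V'(x-\mu)^3}{6V^2}+O(|x-\mu|^4),$$
the acceptance interval has endpoints
$$\mu\pm\delta+\frac{V'\delta^2}{6V}+O(\delta^3),\qquad\text{where }\ \delta\sim\frac{1-\alpha}{2a_n(\mu)}.$$

On this interval the density of $\bar X$ is $a_n(\mu)+a_n'(\mu)(x-\mu)+o(\delta)$. The first two conditional moments of $\bar X-\mu$ are therefore
$$\Big(\frac{V'}{6V}+\frac{a_n'}{3a_n}\Big)\delta^2+o(\delta^2)\qquad\text{and}\qquad\frac{\delta^2}3+o(\delta^2).$$
By Taylor's theorem,
$$\frac{24(K_\alpha g-g)}{(1-\alpha)^2}\to\frac1{a_n^2}\Big\{g''+\Big(\frac{V'}V+\frac{2a_n'}{a_n}\Big)g'\Big\}=\frac{(a_n^2Vg')'}{a_n^4V}.$$

By (8), the limit has $\nu$-integral zero. By approximation this remains true for every continuously differentiable $g'$ with compact support, and then $a_n^2Vg'$ is an arbitrary function of that kind. So $\nu/(a_n^4V)$ has distributional derivative zero. That is,
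$$\nu(d\mu)=c_n\,a_n(\mu)^4V(\mu)\,d\mu,\qquad c_n>0. \tag{9}$$

*Step 3: a differential equation for $V$.* Fix $g\in\mathcal G$, take $\alpha=n^{-3}$, and let $n\to\infty$ through the solvent sample sizes. By (6), for large $n$ the function $K_\alpha g-g$ vanishes outside the fixed compact set
$$F=\{\mu:d(x,\mu)\le1\text{ for some }x\in\operatorname{supp}g'\}.$$
Also, $|K_\alpha g-K_0g|\le2n^{-3}\sup|g|$.

The second, third and fourth central moments of $\bar X$ are $V/n$, $VV'/n^2$ and $3V^2/n^2+O(n^{-3})$. The fifth absolute central moment is $O(n^{-5/2})$. Hence, uniformly on $F$,
$$K_\alpha g-g=\frac{Vg''}{2n}+\frac1{n^2}\Big(\frac{VV'g'''}6+\frac{V^2g''''}8\Big)+o(n^{-2}).$$
By (7) and (9), the density of $\nu$ on $F$ is proportional to $V^{-1}\{1+Q/(6n)+o(n^{-1})\}$.

Insert both expansions in (8). The term of order $n^{-1}$ vanishes because $\int g''=0$. The term of order $n^{-2}$, after integration by parts, gives
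$$0=\int\Big(\frac{Qg''}{12}+\frac{V'g'''}6+\frac{Vg''''}8\Big)d\mu=\frac1{24}\int(2Q-V'')\,g''\,d\mu.$$
Since $g'$ is an arbitrary test function, $2Q-V''=5V''-4V'^2/V$ is a constant $c$. In terms of $v=V^{1/5}$, this says
$$25\,v^4v''=c\quad\text{on }\mathbb R.$$

*Step 4: solving the equation.* Suppose $c>0$. Then $v$ is strictly convex, so it grows at least linearly in one direction. In that direction, $V(\mu)\ge c'|\mu|^5$ eventually, for some $c'>0$. Since $d\theta=d\mu/V$ and $d\kappa=\mu\,d\mu/V$, the natural parameter tends to a finite endpoint while $\kappa$ stays bounded. By Fatou's lemma, that endpoint belongs to the natural parameter space. This contradicts regularity.

So $c\le0$. Then $v$ is positive and concave on $\mathbb R$, and hence constant. A constant variance function makes $\kappa$ quadratic, so the family is normal. ∎
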